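\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,bbm,braket}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\WW}{\mathcal{W}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\bx}{\bm{x}}

\begin{document}

\title{Zero-Error List-of-Two Decoding up to Capacity in Linear Time for
Pure-State and Disjoint-Support Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error list codes for classical-quantum channels whose output
supports intersect pairwise trivially, a class that contains the pure-state
channels. We show that lists of size two are as good as lists of any fixed
size, and that every fixed rate below capacity is achieved with linear-time
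encoding and decoding, assuming exact quantum operations. The decoder can
work on blocks of constant length and keep a single qubit between blocks;
in general this qubit cannot be removed. For pure states, we prove that the
achievable rate of Dalai, Girardi and Lami is the capacity whenever there
are at most four inputs, that this fails with five, and that the capacity
is at most twice their rate, the factor two being optimal. Finally, for
pairwise non-orthogonal pure states with at most four inputs or with
positive semi-definite absolute overlaps, we determine the size of the
largest list-of-two code up to a factor $1+o(1)$.
\end{abstract}

\section{Introduction}

A zero-error list decoder returns a few messages, one of which is certainly
the transmitted one. For classical channels the problem goes back to
Elias~\cite{elias}. Its study for classical-quantum channels was started by
Dalai, Girardi and Lami~\cite{DGL}, who gave an achievable rate for
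pure-state channels with lists of size two and proved it optimal when the
absolute overlaps form a positive semi-definite matrix. The one-shot problem
for pure states is treated by Johnston, Lovitz, Russo and
Sikora~\cite{JLRS1,JLRS2} under the name of $k$-learnability. These works
all rely on the factor width of Gram matrices~\cite{boman}. The codes
of~\cite{DGL} are random and unstructured, and their decoder is a joint
measurement on all the outputs, defined by inverting a Gram matrix of
exponential size. In this paper we strengthen their achievability theorem
in four respects: the complexity of the code, the class of channels, the
rate, and the exact number of codewords.

\subsection{Notation and preliminaries.}

A classical-quantum (CQ) channel $\WW$ assigns a state $\rho_x$ on a
finite-dimensional space $\HH$ to each letter of a finite alphabet $\XX$,
with $|\XX|\geq2$. A word $\bx\in\XX^n$ produces
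$\rho_{\bx}=\rho_{x_1}\otimes\dots\otimes\rho_{x_n}$. We write $S_x$ for
the support of $\rho_x$ and $\Pi_x$ for the projector onto it, and likewise
for words. We say that $\WW$ has \emph{disjoint supports} if
\begin{equation}
S_x\cap S_{x'}=\{0\}\qquad\text{for all }x\neq x'.
\end{equation}
This is equivalent to $\|\Pi_x\Pi_{x'}\|<1$ for $x\ne x'$, so it is
inherited by $\WW^{\otimes n}$. It holds for generic states of rank at most
$\frac12\dim\HH$. For a \emph{pure-state} channel
$\rho_x=\ket{\psi_x}\!\bra{\psi_x}$ we always take the $\rho_x$ to be
distinct, since repeated letters do not affect the capacities below.
Pure-state channels thus have disjoint supports.

A zero-error $L$-list code consists of distinct words
$\bx_1,\dots,\bx_M\in\XX^n$ and a POVM $\{E_\ell\}$, indexed by the subsets
of $[M]=\{1,\dots,M\}$ of size at most $L$, such that
\begin{equation}\label{eq:zero}
E_\ell\,\Pi_{\bx_i}=0\qquad\text{whenever }i\notin\ell .
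\end{equation}
Let $M_L(n)$ be the largest possible $M$, and let
\begin{equation}
C_{0,L}(\WW)=\limsup_{n\to\infty}\frac1n\log\frac{M_L(n)}{L}.
\end{equation}
Logarithms are binary, $\succeq$ is the positive semi-definite order, and
$J$ is the all-ones matrix. Classical running times refer to a random
access machine with words of logarithmic length. Quantum operations are
assumed to be exact, as is natural when no error is tolerated.

\subsection{Overlap bounds and list decoding.}

For a pure-state channel let $A_{xx'}=|\!\braket{\psi_x|\psi_{x'}}\!|$. For
a distribution $P$ on $\XX$ let $Q_P=P^{\mathsf T}AP$, and put
\begin{equation}\label{eq:qpure}
q(\WW)=\min_PQ_P,\qquad R_1(\WW)=\log\frac1{q(\WW)} .
\end{equation}
The achievability theorem of~\cite[Th.~2]{DGL} states that
\begin{equation}\label{eq:DGLach}
C_{0,2}(\WW)\geq R_1(\WW),
\end{equation}
and its proof gives $M_2(n)\geq\lfloor q(\WW)^{-n}/4\rfloor$. In the other
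direction, every zero-error $L$-list code satisfies
\begin{equation}\label{eq:l1}
\sum_{i,j}|\!\braket{\psi_{\bx_i}|\psi_{\bx_j}}\!|\leq LM;
\end{equation}
see~\cite[eq.~(42)]{DGL} and~\cite[Th.~3]{JLRS2}. From this,
\cite[Th.~6]{DGL} derives
\begin{equation}\label{eq:DGLconv}
C_{0,L}(\WW)\leq\max_P\log\frac1{P^{\mathsf T}BP}
\end{equation}
for every real $B\succeq0$ with $|B_{xx'}|\leq A_{xx'}$. If $A\succeq0$,
which is automatic for $|\XX|\leq3$~\cite[Rem.~9]{DGL}, then
\eqref{eq:DGLach} is tight and $M_2(n)\leq2q(\WW)^{-n}$. In that case
$M_2(n)$ was therefore known within a factor of about eight.

Our results are the following.
\begin{itemize}
\item For channels with disjoint supports, $C_{0,L}$ is the same for all
$L\geq2$. Every smaller rate is achieved with lists of size two in linear
time, and one qubit of memory between blocks of constant length suffices
(Theorem~\ref{thm:main}, Corollary~\ref{cor:cap}). Classical memory alone
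does not always suffice (Proposition~\ref{prop:sep}).
\item For pure states, \eqref{eq:DGLach} is tight whenever $|\XX|\leq4$
(Corollary~\ref{cor:exact}), but not always when $|\XX|=5$. Moreover
$C_{0,2}\leq2R_1$, and the factor two is optimal
(Section~\ref{sec:ex}).
\item For pairwise non-orthogonal pure states with $|\XX|\leq4$ or
$A\succeq0$, we have $M_2(n)=(1+o(1))\,q(\WW)^{-n}$
(Corollary~\ref{cor:exact}).
\end{itemize}
For pure states, the regularized capacity formula in
Corollary~\ref{cor:cap}, taken without the statements on complexity,
already follows by applying \eqref{eq:DGLach} and \eqref{eq:l1} to tensor
powers.

\section{Main results}

We first extend $q(\WW)$ to mixed states. Call a family of operators
$0\preceq D_{xx'}\preceq\Pi_x$, $x,x'\in\XX$, \emph{dominating} if
\begin{equation}\label{eq:dom}
\begin{pmatrix}D_{xx'}&\Pi_x\Pi_{x'}\\ \Pi_{x'}\Pi_x&D_{x'x}\end{pmatrix}
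\succeq0
\end{equation}
for all $x,x'$. Equivalently, for all $u\in S_x$ and $v\in S_{x'}$,
\begin{equation}\label{eq:dom2}
2|\!\braket{u|v}\!|\leq\braket{u|D_{xx'}|u}+\braket{v|D_{x'x}|v}.
\end{equation}
This forces $D_{xx}=\Pi_x$. Convex combinations of dominating families are
dominating. So are tensor products, because the matrix \eqref{eq:dom} of a
product is a principal block submatrix of the tensor product of the
matrices of its factors. Define
\begin{equation}\label{eq:q}
q(\WW)=\inf_{P,D}\ \max_{x:P(x)>0}\Big\|\sum_{x'}P(x')D_{xx'}\Big\| .
\end{equation}
Then $1/|\XX|\leq q(\WW)\leq1$ and $q$ is submultiplicative. By Fekete's
lemma we may put
\begin{equation}
R^*(\WW)=\lim_{n}\frac1n\log\frac1{q(\WW^{\otimes n})}
=\sup_n\frac1n\log\frac1{q(\WW^{\otimes n})}.
\end{equation}

For pure states, \eqref{eq:q} agrees with \eqref{eq:qpure}. Indeed, writing
$D_{xx'}=d_{xx'}\Pi_x$, we have $d_{xx'}+d_{x'x}\geq2A_{xx'}$, so the
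maximum in \eqref{eq:q} is at least $\sum P(x)P(x')d_{xx'}\geq Q_P$.
Conversely, we can take $d=A$ and a minimizer $P$ of $Q_P$, for which the
first-order conditions read
\begin{equation}\label{eq:kkt}
(AP)_x\geq Q_P,\quad\text{with equality if }P(x)>0 .
\end{equation}
In particular $R^*\geq R_1$.

\subsection{Achievability bound}

\begin{thm}\label{thm:main}
Let $\WW$ be a CQ channel with disjoint supports and let $0<R<R^*(\WW)$.
There is a sequence of zero-error $2$-list codes, of lengths $n\to\infty$
and with at least $2^{nR}$ codewords, that can be encoded in time $O(n)$
and decoded with $O(n)$ classical steps and $O(n)$ quantum operations of
bounded size. The decoder can be arranged in either of the following ways.
\begin{enumerate}
\item[(i)] Its quantum operations come from a finite set that does not
depend on $n$.
\item[(ii)] It reads the outputs once, in blocks of constant length, and
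keeps only one qubit and classical data between blocks. It then also uses
two-qubit gates that depend on a classical counter.
\end{enumerate}
All constants depend only on $\WW$ and $R$.
\end{thm}

The codes are concatenated~\cite{forney}, but the inner blocks are measured
only partially. Each block is reduced to two candidates, together with a
few qubits that still carry information on which candidate is correct. We
call
\begin{equation}
\ket{\phi_z}=\sqrt{2/3}\ket0+(-1)^z\sqrt{1/3}\ket1
\end{equation}
a \emph{token} of the bit $z$. Note that $\braket{\phi_0|\phi_1}=1/3$ and
that the Pauli $Z$ gate exchanges the two tokens. The three lemmas below
construct the inner code, extract tokens from it, and use the tokens to
tie the blocks together.

\begin{lemma}\label{lem:inner}
Let $\WW$ have disjoint supports, $0<R<R^*(\WW)$ and $\eta>0$. For
arbitrarily large $b$ there are $K\geq2^{bR}$ distinct words
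$\bx_1,\dots,\bx_K\in\XX^b$ and a dominating family for $\WW^{\otimes b}$
such that
\begin{equation}\label{eq:rows}
\sum_{j:\,j\neq i}D_{\bx_i\bx_j}\preceq\eta\,\Pi_{\bx_i}
\qquad\forall\, i\in[K].
\end{equation}
\end{lemma}

\begin{proof}
After replacing $\WW$ by a tensor power and rescaling $R$, we may assume
that the maximum in \eqref{eq:q} is below $2^{-R}$ for some $P$ and $D$.
Let $\gamma=\max_{x\neq x'}\|\Pi_x\Pi_{x'}\|<1$. The family equal to
$\gamma\Pi_x$ for $x\neq x'$ and to $\Pi_x$ for $x=x'$ is dominating.
Mixing a small amount of it into $D$, we obtain $\kappa\in(0,1)$ and
$r<2^{-R}$ such that $\|D_{xx'}\|\leq\kappa$ for $x\neq x'$ and
\begin{equation}
\Big\|\sum_{x'}P(x')D_{xx'}\Big\|\leq r\qquad\text{if }P(x)>0 .
\end{equation}
Since $D_{xx}=\Pi_x$, we also have $P(x)\leq r$ for all $x$.

Use the product family on $\XX^b$, put $K=\lceil2^{bR}\rceil$, and draw
$2K$ independent words from $P^{\otimes b}$. The number $\mu=2Kr^b$ tends
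to zero exponentially in $b$. Fix $i$ and condition on $\bx_i$. Call
$j\neq i$ \emph{close} if $\bx_j$ differs from $\bx_i$ in at most $\sqrt b$
places. The probability that some $j$ is close is at most
\begin{equation}
2K\,b^{\sqrt b}\,r^{b-\sqrt b}=\mu\,(b/r)^{\sqrt b}\longrightarrow0 .
\end{equation}
For $j\ne i$, let $Y_j=0$ if $j$ is close and $Y_j=D_{\bx_i\bx_j}$
otherwise. These matrices are independent and satisfy
$0\preceq Y_j\preceq\beta\id$, with $\beta=\kappa^{\sqrt b}$, and
$\|\sum_j\mathbb EY_j\|\leq\mu$. Under these hypotheses, and for
$\mu\leq\eta$, the matrix Chernoff bound~\cite[Th.~1.1]{tropp} gives
\begin{equation}
\mathbb P\Big[\Big\|\sum_jY_j\Big\|\geq\eta\Big]
\leq(\dim\HH)^b\Big(\frac{e\mu}{\eta}\Big)^{\eta/\beta}.
\end{equation}
This also tends to zero, because $1/\beta$ grows faster than $b$.

Hence, for large $b$, each index $i$ has probability at least $1/2$ of
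having no close index and satisfying the inequality in \eqref{eq:rows},
with the sum taken over all the other words. In some realization at least
$K$ indices have both properties, and we keep $K$ of them.
\end{proof}

The next lemma refines the diagonal dominance construction
of~\cite{boman,DGL}, which is the case of one-dimensional subspaces and
$k=0$.

\begin{lemma}\label{lem:pair}
Let $S_1,\dots,S_K$ be subspaces with projectors $\Pi_i$, and let $k\geq0$
be an integer. Suppose that operators $D_{ij}$, $i\neq j$, satisfy
\eqref{eq:dom} and $\sum_{j\neq i}D_{ij}\preceq3^{-k}\Pi_i$. Then there is
an instrument that outputs a pair $(a_0,a_1)\in[K]^2$ and $k$ qubits, with
the following property. If the input is supported on $S_i$, then for every
possible outcome there is a bit $z$ such that $i=a_z$ and the qubits are in
the state $\ket{\phi_z}^{\otimes k}$.
\end{lemma}

\begin{proof}
For $i<j$, factor the matrix \eqref{eq:dom} as
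$(B_{ij}\ B_{ji})^\dagger(B_{ij}\ B_{ji})$, where $B_{ij}$ and $B_{ji}$ map
into a space $\mathcal K_{ij}$. Thus
\begin{equation*}
B_{ij}^\dagger B_{ij}=D_{ij},\quad B_{ji}^\dagger B_{ji}=D_{ji},\quad
B_{ij}^\dagger B_{ji}=\Pi_i\Pi_j .
\end{equation*}
Let also $B_{ii}=(3^{-k}\Pi_i-\sum_{j\neq i}D_{ij})^{1/2}$, mapping into a
copy $\mathcal K_{ii}$ of the input space. Define a map from $S_i$ to
$\bigoplus_{a_0\leq a_1}\mathcal K_{a_0a_1}\otimes(\mathbb C^2)^{\otimes k}$
by
\begin{equation*}
V_iu=3^{k/2}\Big(\sum_{j\geq i}B_{ij}u\otimes\phi_0^{\otimes k}
+\sum_{j<i}B_{ij}u\otimes\phi_1^{\otimes k}\Big),
\end{equation*}
where the $j$-th term lies in the summand $(\min\{i,j\},\max\{i,j\})$.
Since $\sum_jB_{ij}^\dagger B_{ij}=3^{-k}\Pi_i$, each $V_i$ is an isometry.
For $i<j$, the maps $V_i$ and $V_j$ share only the summand $(i,j)$. So, for
$u\in S_i$ and $v\in S_j$,
\begin{equation*}
\braket{V_iu|V_jv}=3^k\braket{u|\Pi_i\Pi_j|v}3^{-k}=\braket{u|v}.
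\end{equation*}
It follows that $\sum_iu_i\mapsto\sum_iV_iu_i$, with $u_i\in S_i$, is a
well-defined isometry on $S_1+\dots+S_K$. The instrument applies it,
measures the label $(a_0,a_1)$ of the summand, and discards
$\mathcal K_{a_0a_1}$. Its action on the orthogonal complement is
arbitrary.
\end{proof}

Consider the four states $\phi_w\otimes\phi_z$, $w,z\in\{0,1\}$. The
overlaps of any one of them with the others sum to
$\frac13+\frac13+\frac19<1$. By Lemma~\ref{lem:pair} with $k=0$, some
measurement confines $(w,z)$ with certainty to a two-element subset of
$\{0,1\}^2$ (we enlarge singletons arbitrarily). Such a subset is a line,
so this measurement \emph{always reveals one of the bits $w$, $z$,
$w\oplus z$}, and says which one. Measurements of this kind are due to
Crickmore et al.~\cite{crickmore}. We use one repeatedly.

\begin{lemma}\label{lem:stream}
Let $k\geq2$. Given $k$ tokens of each bit of an arbitrary word
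$\bm z\in\{0,1\}^N$, one can produce two words, one of which certainly
differs from $\bm z$ in at most $N/(k-1)$ places. The procedure reads the
positions in order. It uses at most $N$ of the above two-qubit
measurements, at most $kN$ Pauli gates, and $O(kN)$ classical steps.
\end{lemma}

\begin{proof}
Each position already read is \emph{resolved}, meaning that its bit is
known, or \emph{abandoned}, or a member of the \emph{active set} $\Lambda$.
Whenever $\Lambda\neq\emptyset$ we maintain the following invariant. There
is one unknown bit $w$ such that $z_t=w\oplus c_t$, with known $c_t$, for
all $t\in\Lambda$, and we hold a non-empty stock of tokens of $w$.

To \emph{restart at $t$} means to set $\Lambda=\{t\}$, $w=z_t$, $c_t=0$,
and to replace the stock by $k-1$ tokens of $z_t$. If $\Lambda=\emptyset$
when position $t$ arrives, we restart at $t$. Otherwise we measure one
token from the stock together with one token of $z_t$, and proceed as
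follows.
\begin{itemize}
\item If $w$ is revealed, all of $\Lambda$ is resolved, and we restart at
$t$.
\item If $c_t=w\oplus z_t$ is revealed, $t$ joins $\Lambda$. We apply
$Z^{c_t}$ to the other $k-1$ tokens of $z_t$, which makes them tokens of
$w$, and add them to the stock.
\item If $z_t$ is revealed, $t$ is resolved and its tokens are discarded.
If the stock is now empty, all of $\Lambda$ is abandoned and $\Lambda$
becomes empty.
\end{itemize}
The tokens are in a product state, so measuring some of them does not
disturb the others, and the invariant is preserved.

Every position that enters $\Lambda$ adds $k-1$ tokens to the stock. It can
be abandoned only after all these tokens have been measured. Each step
measures at most one token from the stock, so at most $N/(k-1)$ positions
are abandoned in total.

At the end we fill the abandoned positions with zeros and output the two
words that correspond to $w=0$ and $w=1$. They coincide if
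$\Lambda=\emptyset$. One of them agrees with $\bm z$ at every position that
was not abandoned. Each position enters and leaves $\Lambda$ at most once,
which gives the running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the following classical result~\cite{spielman,GI}. For every $r<1$
there are $\delta>0$ and a sequence of binary codes, of lengths
$N\to\infty$ and rate at least $r$, that can be encoded and corrected from
any $\delta N$ errors in deterministic time $O(N)$.

Choose $R'<R^*(\WW)$ and $r<1$ with $rR'>R$. Take the corresponding
$\delta$ and an integer $k\geq1+1/\delta$. Apply Lemma~\ref{lem:inner} with
rate $R'$ and $\eta=3^{-k}$, and with $b$ so large that
$m=\lfloor bR'\rfloor$ satisfies $rm\geq bR$. Label $2^m$ of the resulting
words by $\{0,1\}^m$. These choices do not depend on $N$.

A message is encoded as an $m\times N$ binary array whose rows are outer
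codewords, and each column is sent as the inner word that it labels. The
length is $n=bN$, and there are at least $2^{rmN}\geq2^{nR}$ messages.

The receiver applies the instrument of Lemma~\ref{lem:pair} to each block.
From block $t$ it gets two candidate columns $a_{t,0},a_{t,1}$ and $k$
tokens of a bit $z_t$ such that $a_{t,z_t}$ is the true column.
Lemma~\ref{lem:stream} then yields two binary words, and hence two arrays.
One of these arrays differs from the true one in at most
$N/(k-1)\leq\delta N$ columns. The receiver runs the outer decoder on the
rows of both arrays, aborting any run that exceeds its time bound. This
gives at most two messages, and the transmitted one is among them. The cost
is $O(n)$, and the quantum operations are as in (i).

For (ii), we compress the stock into one qubit, as in~\cite{BCZ}. For
$s\geq0$ let
\begin{equation*}
\ket{\phi^{(s)}_w}=\sqrt{\tfrac{1+3^{-s}}2}\ket0
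+(-1)^w\sqrt{\tfrac{1-3^{-s}}2}\ket1 .
\end{equation*}
These two states have overlap $3^{-s}$. Hence, for $s\geq1$, a two-qubit
unitary $U_s$ maps $\phi_w^{(s)}\otimes\ket0$ to
$\phi_w^{(s-1)}\otimes\phi_w$ for both values of $w$. We store $s$ tokens
of $w$ as the qubit $\phi_w^{(s)}$ and the counter $s$. A token is
withdrawn with $U_s$ and added with $U_{s+1}^\dagger$. No other qubit is
needed between blocks.
\end{proof}

For pure states we can also remove the factor $1/4$ lost by expurgation
in~\cite{DGL}, if we do not ask for efficient decoding. The proof is the
exchange argument familiar from minimal energy configurations.

\begin{prop}\label{prop:size}
For every pure-state channel and every $n$,
\begin{equation}
M_2(n)\geq\lceil1/q(\WW^{\otimes n})\rceil\geq q(\WW)^{-n}.
\end{equation}
\end{prop}

\begin{proof}
Let $P$ attain $q_n=q(\WW^{\otimes n})$ and put $M=\lceil1/q_n\rceil$.
Among all $M$-tuples of words in the support of $P$, with repetitions
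allowed, take one that minimizes
$\sum_{i<j}|\!\braket{\psi_{\bx_i}|\psi_{\bx_j}}\!|$. Replacing $\bx_i$ by
a word drawn from $P$ cannot decrease this sum. Taking expectations and
using \eqref{eq:kkt} for $\WW^{\otimes n}$, we find
\begin{equation}
\sum_{j:\,j\neq i}|\!\braket{\psi_{\bx_i}|\psi_{\bx_j}}\!|
\leq(M-1)q_n<1 .
\end{equation}
So the words are distinct, and Lemma~\ref{lem:pair} with $k=0$ provides the
decoder.
\end{proof}

\subsection{Converse bounds}

The first converse is an operator version of \eqref{eq:l1}.

\begin{thm}\label{thm:conv}
For every CQ channel and all $n,L\geq1$,
\begin{equation}
M_L(n)\leq L/q(\WW^{\otimes n}).
\end{equation}
\end{thm}

\begin{proof}
Given a code, let $F_j=\sum_{\ell\ni j}E_\ell$ and
$D_{\bx_i\bx_j}=\Pi_{\bx_i}F_j\Pi_{\bx_i}$. For all other pairs of words
put $D_{\bx\bx'}=\Pi_{\bx}$. If $u\in S_{\bx_i}$ and $v\in S_{\bx_j}$, then
\eqref{eq:zero} gives
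\begin{align*}
2|\!\braket{u|v}\!|
&=2\Big|\sum_{\ell\ni i,j}\braket{u|E_\ell|v}\Big|\\
&\leq\sum_{\ell\ni i,j}\big(\braket{u|E_\ell|u}+\braket{v|E_\ell|v}\big)\\
&\leq\braket{u|F_j|u}+\braket{v|F_i|v}.
\end{align*}
By \eqref{eq:dom2}, the family is dominating. Since
$\sum_jF_j\preceq L\id$, the uniform distribution on the code shows that
$q(\WW^{\otimes n})\leq L/M$.
\end{proof}

Next we show that the qubit in Theorem~\ref{thm:main}(ii) is needed. The
counting step is of the kind used for perfect hash families~\cite{BW}.

\begin{prop}\label{prop:sep}
Consider a zero-error $2$-list code for a pure-state channel with no two
orthogonal states. Suppose that each $E_\ell$ is a sum of products
$E'\otimes E''$ of positive semi-definite operators on the first $h$ and
the last $n-h$ outputs. Then $M\leq|\XX|^h+|\XX|^{n-h}$.
\end{prop}

\begin{proof}
View the codewords as the edges of a bipartite graph between prefixes and
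suffixes. If $M$ exceeds the number of vertices, some edge has no endpoint
of degree one. So there are three distinct codewords of the form
$(\bm a,\bm c)$, $(\bm a',\bm c)$, $(\bm a,\bm c')$. The product terms of
the POVM sum to $\id$, and
$\braket{\psi_{\bm a}|\psi_{\bm a'}}\braket{\psi_{\bm c}|\psi_{\bm c'}}\neq0$.
Hence one of these terms satisfies
\begin{equation*}
\braket{\psi_{\bm a}|E'|\psi_{\bm a'}}
\braket{\psi_{\bm c}|E''|\psi_{\bm c'}}\neq0 .
\end{equation*}
By the Cauchy--Schwarz inequality, this term has positive probability under
all three codewords. Its list would have to contain all three.
\end{proof}

\begin{rem}
A decoder that measures blocks of bounded length, even adaptively, and
keeps only classical data between them has this form with $h=n/2+O(1)$. Its
rate is thus asymptotically at most $\frac12\log|\XX|$. For two pure states
with absolute overlap $0<c<\sqrt2-1$ this bound is $\frac12$, whereas
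$C_{0,2}=\log\frac2{1+c}>\frac12$.
\end{rem}

Our last converse sharpens the constant in front of $q(\WW)^{-n}$. It needs
a suitable matrix for \eqref{eq:DGLconv}.

\begin{lemma}\label{lem:B}
Let $\WW$ be a pure-state channel with $A\succeq0$ or $|\XX|\leq4$, and let
$q=q(\WW)$. There is a real symmetric matrix $B$ with unit diagonal such
that $B\succeq qJ$ and $0\leq B_{xx'}\leq A_{xx'}$ for all $x,x'$. If all
entries of $A$ are positive, so are those of $B$.
\end{lemma}

The proof is in the Appendix.

\begin{thm}\label{thm:fine}
Let $\WW$ be a pure-state channel with no two orthogonal states, and
suppose that $A\succeq0$ or $|\XX|\leq4$. For every fixed $L\geq2$,
\begin{equation}
M_L(n)\leq\Big(L-1+O\Big(\frac{\log^2n}{n}\Big)\Big)\,q(\WW)^{-n}.
\end{equation}
\end{thm}

\begin{proof}
The terms $i=j$ contribute $M$ to \eqref{eq:l1}. We show that the other
terms alone contribute almost $M^2q^n$, where $q=q(\WW)<1$. To this end we
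perturb the matrix $B$ of Lemma~\ref{lem:B} so as to suppress the diagonal.
For $0\leq\theta\leq1$ let
\begin{align*}
B_\theta&=qJ+(1-\theta)(B-qJ),\\
T(\theta)&=\sum_{i,j}(B_\theta^{\otimes n})_{\bx_i\bx_j}.
\end{align*}
Both $qJ$ and $B-qJ$ are positive semi-definite. Expanding the tensor
power, we see that $T$ is a polynomial in $1-\theta$ with non-negative
coefficients and constant term $M^2q^n$. Therefore, for $\theta\leq1/2$,
\begin{equation}\label{eq:mono}
T(\theta)\geq T(2\theta)\geq M^2q^n .
\end{equation}

Let $\beta>0$ be a lower bound for $q$ and for the entries of $B$, and thus
for the entries of every $B_\theta$. For all $x,x'$,
\begin{align*}
(B_\theta)_{xx'}^2&=B_{xx'}(B_{2\theta})_{xx'}+\theta^2(B_{xx'}-q)^2\\
&\leq(1+\theta^2/\beta^2)\,B_{xx'}(B_{2\theta})_{xx'} .
\end{align*}
Multiply over the $n$ coordinates, take square roots and apply the
arithmetic-geometric mean inequality. With
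$\lambda=e^{n\theta^2/(2\beta^2)}$, this gives the entrywise bound
\begin{equation}
2B_\theta^{\otimes n}\leq
\lambda\big(B^{\otimes n}+B_{2\theta}^{\otimes n}\big).
\end{equation}
We sum it over the pairs $(\bx_i,\bx_j)$ with $i\neq j$. The diagonal
entries of $B_\theta^{\otimes n}$ equal $\zeta=(1-\theta(1-q))^n$. By
\eqref{eq:l1}, the sum for $B^{\otimes n}$ is at most $(L-1)M$. Hence
\begin{equation}
2\big(T(\theta)-M\zeta\big)\leq\lambda\big((L-1)M+T(2\theta)\big).
\end{equation}
If $\lambda<2$, then \eqref{eq:mono} turns this into
\begin{equation}
(2-\lambda)Mq^n\leq\lambda(L-1)+2\zeta .
\end{equation}
For large $n$ choose $\theta=\frac{\ln n}{(1-q)n}$. Then $\zeta\leq1/n$ and
$\lambda=1+O(\log^2n/n)$, and the claim follows.
\end{proof}

\subsection{Matching bounds}

Theorems~\ref{thm:main} and~\ref{thm:conv} give
$R^*\leq C_{0,2}\leq C_{0,L}\leq R^*$ for $L\geq2$. Thus the linear-time
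codes lose nothing in rate.

\begin{cor}\label{cor:cap}
If $\WW$ has disjoint supports, in particular if it is a pure-state
channel, then for every $L\geq2$
\begin{equation}
C_{0,L}(\WW)=C_{0,2}(\WW)=R^*(\WW),
\end{equation}
and the codes of Theorem~\ref{thm:main} achieve every smaller rate.
\end{cor}

\begin{rem}
The hypothesis on the supports cannot simply be dropped. Take the classical
channel on four letters whose output can be any letter other than the
input. Any three words have a common output, so $C_{0,2}=0$, while
$C_{0,L}\to\log(4/3)$ as $L\to\infty$ by~\cite{elias}.
\end{rem}

The matrix of Lemma~\ref{lem:B} is admissible in \eqref{eq:DGLconv} and has
$P^{\mathsf T}BP\geq q(\WW)$ for all $P$. Together with
Proposition~\ref{prop:size} and Theorem~\ref{thm:fine}, this proves the
following.

\begin{cor}\label{cor:exact}
Every pure-state channel with $|\XX|\leq4$ has $C_{0,L}(\WW)=R_1(\WW)$ for
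all $L\geq2$. If a pure-state channel has no two orthogonal states, and
$|\XX|\leq4$ or $A\succeq0$, then
\begin{equation}
1\leq M_2(n)\,q(\WW)^n\leq1+O\Big(\frac{\log^2n}{n}\Big).
\end{equation}
\end{cor}

For example, the trine channel studied in~\cite{DGL}, whose three states
have absolute overlaps $1/2$, has $M_2(n)=(1+o(1))(3/2)^n$.

\section{The Pentagon Channel and the Factor Two}\label{sec:ex}

We now show that Theorem~\ref{thm:main} can give a higher rate than
\eqref{eq:DGLach}, already with five pure states. The circulant matrix on
$\mathbb Z_5$ with first row
$(1,-\frac7{10},\frac15,\frac15,-\frac7{10})$ has eigenvalues $0$ and
$(25\pm9\sqrt5)/20>0$. It is therefore the Gram matrix of a pure-state
channel $\mathcal P$. The matrix $A$ of this channel is circulant with
first row $(1,\frac7{10},\frac15,\frac15,\frac7{10})$.

Let us compute $q(\mathcal P)$. The matrix $A$ has the eigenvalue
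$(11-5\sqrt5)/20<0$ on a plane orthogonal to the all-ones vector. If $P$
has at most one zero entry, this plane contains a vector $v\neq0$ that
vanishes outside the support of $P$. Then $P\pm\epsilon v$ are
distributions for small $\epsilon>0$, and
$Q_{P+\epsilon v}+Q_{P-\epsilon v}<2Q_P$. So every minimizer is supported
within a triple, and every triple has the form $\{x,x\pm1\}$ or
$\{x,x\pm2\}$. Equalizing the two outer weights does not increase $Q_P$, so
we may take the weights $(1-s,s/2,s/2)$. The two kinds of triple give
\begin{align*}
&(1-s)^2+\tfrac75s(1-s)+\tfrac35s^2,\\
&(1-s)^2+\tfrac25s(1-s)+\tfrac{17}{20}s^2,
\end{align*}
whose minima over $[0,1]$ are $3/5$ and $81/145$. Hence
$q(\mathcal P)=81/145$.

For two channel uses, take the uniform distribution on Shannon's code
$\{(x,2x):x\in\mathbb Z_5\}$~\cite{shannon}; see~\cite{DP} for the
multi-letter expurgated bound of the classical pentagon. Distinct words of
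this code have absolute overlap $7/50$, so
\begin{equation*}
q(\mathcal P^{\otimes2})\leq\frac{1+4\cdot\frac7{50}}5=0.312
<0.31205<\Big(\frac{81}{145}\Big)^2 .
\end{equation*}
Thus $C_{0,2}(\mathcal P)>R_1(\mathcal P)$, and the number four in
Corollary~\ref{cor:exact} is the best possible. The gain is small here. For
large alphabets it can be almost a factor of two.

\begin{thm}\label{thm:two}
Every pure-state channel satisfies $R_1\leq C_{0,2}\leq2R_1$. For every
$\epsilon>0$, some pure-state channel has $C_{0,2}>(2-\epsilon)R_1$.
\end{thm}

\begin{proof}
The matrix $B_{xx'}=A_{xx'}^2$ is the Gram matrix of the vectors
$\psi_x\otimes\overline{\psi_x}$, so it is admissible in
\eqref{eq:DGLconv}. By Jensen's inequality $P^{\mathsf T}BP\geq Q_P^2$,
which proves the upper bound. The example combines randomized graph
products~\cite{BS,feige} with a union of two channels in the manner of
Alon~\cite{alon}. Fix an integer $r\geq1$.

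\emph{A graph.} By the Frankl--Wilson theorem~\cite{FW}, if $p$ is prime, a
family of $2p$-subsets of $[4p]$ in which no two sets meet in exactly $p$
points has at most $2\binom{4p-1}{p-1}$ members. This is an exponentially
small fraction of $\binom{4p}{2p}$. Let $d=4p$ and let $\Omega$ be the set
of balanced $\pm1$ vectors in $\mathbb R^d$, normalized to unit length. We
can then fix $p$ so that every subset of $\Omega$ without an orthogonal
pair has at most $d^{-r}|\Omega|$ elements.

Let $h\geq1$ and $N=d^{rh}$. Draw $N$ independent uniform points of
$\Omega^h$, and let $\chi_u$ be the tensor product of the coordinates of
the $u$-th point. Let $G$ be the graph on $[N]$ in which $u\sim v$ when
$\chi_u\perp\chi_v$. The points of an independent set lie in a box
$I_1\times\dots\times I_h$ in which no $I_j$ contains an orthogonal pair.
There are at most $2^{|\Omega|h}$ such boxes, each of probability at most
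$1/N$. A given box receives $s$ or more points with probability at most
$\binom NsN^{-s}\leq2^{1-s}$. Taking $s=|\Omega|h+2$, we can fix the points
so that the independence number of $G$ is $\alpha\leq|\Omega|h+1$.

\emph{The channel.} Take unit vectors $e_{uv}$, $u,v\in[N]$, that are
mutually orthogonal, except that $e_{uv}=e_{vu}$ when $u\sim v$. The first
family of states is
\begin{equation}
\xi_{u,a}=\frac1{\sqrt N}\sum_{v}e^{2\pi\mathrm i av/N}\,e_{uv},
\qquad u,a\in[N].
\end{equation}
Two distinct states $\xi_{u,a}$ and $\xi_{v,a'}$ have absolute overlap
$1/N$ if $u\sim v$, and are orthogonal otherwise. Let $P$ be a distribution
on this family, with marginal $\pi$ on $u$. Then
\begin{equation*}
Q_P\geq\frac1N\Big(\sum_u\pi_u^2+\sum_{(u,v):\,u\sim v}\pi_u\pi_v\Big)
\geq\frac1{N\alpha}.
\end{equation*}
The first step is Cauchy--Schwarz. The second is the Motzkin--Straus
theorem~\cite{MS}, which says that the bracket has minimum $1/\alpha$.

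The second family consists of the distinct states of the form
$\chi_{u_1}\otimes\dots\otimes\chi_{u_r}$. They lie in dimension
$d^{rh}=N$. So a distribution $P$ on them, with average state $\rho$, has
$Q_P\geq\operatorname{Tr}\rho^2\geq1/N$.

Let $\WW$ consist of both families, placed in orthogonal spaces. If $P$
gives weight $s$ to the first family, then
\begin{equation*}
Q_P\geq\frac{s^2}{N\alpha}+\frac{(1-s)^2}{N}\geq\frac1{N(\alpha+1)} .
\end{equation*}
Hence $R_1(\WW)\leq\log N+\log(|\Omega|h+2)$, which is $(1+o(1))\log N$ as
$h\to\infty$.

\emph{The code.} By the definition of $G$, the $N^2$ vectors
$\xi_{u,a}\otimes\chi_u$ are pairwise orthogonal. So are the $N^{2r}$
vectors
\begin{equation*}
\xi_{u_1,a_1}\otimes\dots\otimes\xi_{u_r,a_r}\otimes
(\chi_{u_1}\otimes\dots\otimes\chi_{u_r}),
\end{equation*}
each of which is the output of $r+1$ uses of $\WW$. Therefore
$C_{0,2}(\WW)\geq\frac{2r}{r+1}\log N$. It remains to take $r$ large, and
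then $h$ large.
\end{proof}

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:B}]
Suppose first that $A\succeq0$, which covers $|\XX|\leq3$. Let $P$ minimize
$Q_P$ and put $g=AP/q$, so that $g_x\geq1$ by \eqref{eq:kkt}. The
Cauchy--Schwarz inequality $(y^{\mathsf T}AP)^2\leq q\,y^{\mathsf T}Ay$,
valid for all real $y$, says that $A\succeq q\,gg^{\mathsf T}$. So the
matrix with entries $A_{xx'}/(g_xg_{x'})$ is $\succeq qJ$. Raising its
diagonal entries to $1$ gives $B$.

Now let $\XX=[4]$. Let $\beta\leq q$ be the smallest entry of $A$, and put
\begin{equation*}
a_{ij}=\frac{A_{ij}-q}{1-q},\qquad t=\frac{q-\beta}{1-q}\geq0,
\end{equation*}
so that $a_{ij}\geq-t$. A correlation matrix is a real positive
semi-definite matrix with unit diagonal. It suffices to find one, $H$, with
\begin{equation}\label{eq:goal}
-t\leq H_{ij}\leq a_{ij}\qquad(i\neq j),
\end{equation}
for then $B=qJ+(1-q)H$ satisfies $\beta\leq B_{ij}\leq A_{ij}$.

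By the definition of $q$, the quadratic form of $A-qJ$ is non-negative on
the non-negative orthant. By Diananda's theorem~\cite{diananda}, a
symmetric $4\times4$ matrix with this property is the sum of a positive
semi-definite matrix and an entrywise non-negative one. Move the diagonal
of the second summand to the first, and divide by $1-q$. We obtain a
correlation matrix $H^0$ with $H^0_{ij}\leq a_{ij}$. It remains to enforce
the lower bounds in \eqref{eq:goal}.

Fix $\epsilon>0$, and minimize $\tau$ over real $\tau$ and correlation
matrices $H$ subject to
\begin{equation}\label{eq:sdp}
-\tau\leq H_{ij}\leq a_{ij}+\epsilon\qquad(i\neq j).
\end{equation}
A mixture of $H^0$ with a small amount of the identity shows that this
program is strictly feasible and that its optimum has $\tau<1$. We prove
that $\tau\leq t$. Then \eqref{eq:goal} follows by compactness as
$\epsilon\to0$.

Assume that $\tau>t$. The optimality conditions give a real matrix
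$Y\succeq0$ with $YH=0$ and $Y_{ij}=\nu_{ij}-\mu_{ij}$ for $i\neq j$. Here
$\mu_{ij},\nu_{ij}\geq0$ are the multipliers of the lower and upper
constraints in \eqref{eq:sdp}, and $\sum\mu_{ij}=1$. The two constraints on
an entry cannot both be tight. So $Y$ has a negative entry, and
\begin{equation}\label{eq:neg}
Y_{ij}<0\quad\Longrightarrow\quad H_{ij}=-\tau<0 .
\end{equation}
Write $H$ as the Gram matrix of real unit vectors $u_1,\dots,u_4$. Then
$YH=0$ gives
\begin{equation}\label{eq:row}
\sum_jY_{ij}u_j=0\qquad\forall\, i .
\end{equation}

If $Y=yy^{\mathsf T}$ has rank one, then $y$ has entries of both signs, and
$\sum_{y_i>0}y_iu_i=\sum_{y_j<0}|y_j|u_j$. By \eqref{eq:neg}, these two
equal vectors have a negative inner product, which is absurd. Hence $Y$ has
rank at least two and $H$ has rank at most two. The $u_i$ thus lie on a
circle, at mutual angles at most $\vartheta=\arccos(-\tau)\in(\pi/2,\pi)$.

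Call $\{i,j\}$ \emph{negative} if $Y_{ij}<0$. In that case
$Y_{ii},Y_{jj}>0$, and $u_i,u_j$ are the endpoints of a closed arc $I_{ij}$
of length $\vartheta$. We claim that \emph{both remaining points lie
outside $I_{ij}$, and one of them forms a negative pair with $i$ or $j$}.

Place $u_i$ at angle $0$ and $u_j$ at angle $\vartheta$. Suppose that all
four points lie in $I_{ij}$, and take a linear functional $f$ with
$f(u_j)=0<f(u_i)$. Then $f\geq0$ on $I_{ij}$, and by \eqref{eq:neg} we have
$Y_{im}<0$ only if $u_m=u_j$. Hence
$\sum_mY_{im}f(u_m)\geq Y_{ii}f(u_i)>0$, contrary to \eqref{eq:row}.

So some $u_k$ lies outside $I_{ij}$. Let $l$ be the last index. Since $u_k$
is within $\vartheta$ of both $u_i$ and $u_j$, its angle is in
$[2\pi-\vartheta,2\vartheta]$. Thus $-u_k$ lies in the interior of
$I_{ij}$, and there is a linear functional $f$ with $f(u_k)=0$ and
$f(u_i)>0>f(u_j)$. Applying it to rows $i$ and $j$ of \eqref{eq:row}, we get
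\begin{equation*}
Y_{il}f(u_l)<0<Y_{jl}f(u_l).
\end{equation*}
If $f(u_l)>0$, then $\{i,l\}$ is negative and $u_l\neq u_j$. So $u_l$ is at
angle $-\vartheta$, outside $I_{ij}$. If $f(u_l)<0$, the same holds with
the roles of $i$ and $j$ exchanged. This proves the claim.

Finally, take a negative pair $\{i,j\}$ and label the points so that
$\{i,l\}$ is negative too. The arcs $I_{ij}$ and $I_{il}$ leave $u_i$ in
opposite directions. Together they contain every point within $\vartheta$
of $u_i$, and in particular $u_k$. By the claim, however, $u_k$ lies in
neither arc. This contradiction shows that $\tau\leq t$.
\end{proof}

\end{document}
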